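\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{Minimizing Slowdown in the Size-Aware\\ M/G/1 Queue: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs of known size arrive at a preemptive server according to a Poisson process, and the load is below one. Hyyti\"a, Aalto and Penttinen deduced from the Gittins index theorem that the shortest-processing-time-product (SPTP) discipline minimizes the mean slowdown when the size distribution has finite support. We give a short direct proof. The classical cost of a batch of jobs is a sum over jobs and pairs of jobs, and one change of scale in this sum accounts for all future arrivals. The proof covers any i.i.d.\ pairs of positive sizes and holding cost rates, and all policies that do not foresee arrivals. It needs no moment condition other than stability, and it gives the minimal cost explicitly.
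\end{abstract}

\section{Introduction}

A server that knows the sizes of its jobs can use them to decide who waits. A common criterion for this decision is the \emph{slowdown}, a job's sojourn time per unit of its size. The discipline designed for it is \emph{shortest-processing-time-product} (SPTP), which gives priority to the job whose remaining size times original size is least \cite{yang}.

Hyyti\"a, Aalto and Penttinen \cite[Corollaries 2 and 3]{hap} showed that SPTP minimizes the mean slowdown in a stable M/G/1 queue with finitely many job sizes. More generally, they showed that size dependent holding costs are minimized by serving the job with the largest ratio of cost rate to remaining size. Their proof is a reduction to Gittins's theorem for multiclass queues \cite[Theorem 3.28]{gittins}, which carries all of the difficulty.

We prove this optimality result directly, and without the restriction to finitely many sizes. The proof uses one explicit function of the state. Arrivals raise this function, on average, according to a one-line identity. Service lowers it at most at a certain rate, and the ratio rule attains that rate. Comparing the two gives the result.

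Section~\ref{sec:model} sets up the model. Section~\ref{sec:potential} defines the function and computes the two rates. Optimality is derived in Section~\ref{sec:optimality}, and Section~\ref{sec:conclusions} contains closing remarks.

\subsection{Related Work}

Without arrivals, the ratio rule goes back to Smith \cite{smith}, and writing its cost as a sum over pairs of jobs is classical. Yang and de Veciana \cite{yang} introduced SPTP, also called RS \cite{wierman}, and proved it optimal when no further jobs arrive. With equal cost rates, the ratio rule serves the shortest remaining job, which is optimal on every sample path \cite{schrage}. With unequal rates and Poisson arrivals, Sevcik \cite{sevcik} proved optimality among index policies. The history is surveyed in \cite{sh}.

The result for general size distributions is not new. It is a special case of the theorem of Scully and Harchol-Balter \cite{sh}, who build on \cite{sgh} and treat a much wider class of job models. Theirs is the simplest earlier proof that we know. It studies a stopping game for a single job, writes the holding cost as an integral over priority thresholds of the work ahead of each threshold, and applies a steady-state work decomposition law at every threshold. For known sizes the game is trivial, but the other two steps remain. They include a Palm expectation at the instants when jobs cross the threshold. Our proof needs neither a decomposition law nor the threshold processes and their crossings, and the competing policy need not have a steady state.

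Guessing a value function and verifying it is a standard method, and the closest uses of it are as follows. Whittle \cite{whittle} verified a quadratic value function for finitely many classes with exponential service times. Scully, Harchol-Balter and Scheller-Wolf \cite{shs} used dynamic programming for multistage jobs with equal holding costs, based on a stopping problem for each job. The value function of SPTP itself is derived in \cite[Proposition 3]{hap} by a busy period analysis, and is used there for dispatching. For the slowdown and a size distribution with a density, integration by parts turns that expression into our function \eqref{eq:v}, although we do not use this fact. Our contribution is to write the function in a form from which optimality can be read off, by means of identity \eqref{eq:key}.

\section{M/G/1 Queue with Holding Costs}
\label{sec:model}

Jobs $i=1,2,\ldots$ arrive at an initially empty queue at the points $A_i$ of a Poisson process with rate $\lambda$. Job $i$ has a size $X_i>0$ and a holding cost rate $B_i>0$, both revealed at time $A_i$. The pairs $(X_i,B_i)$ are independent copies of $(X,B)$, and are independent of the arrival times. Throughout the paper,
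\[
\rho \triangleq \lambda\,\E[X]<1 .
\]

A \emph{policy} serves each job $i$ that is present at a rate $s_i(t)\ge0$, where $\sum_i s_i(t)\le1$. The job departs when its remaining size $\Delta_i(t)$ reaches zero. A policy may preempt, share the server, idle, randomize and use the whole history, but it cannot foresee arrivals. Formally, the rates are progressively measurable in a filtration $(\mathcal F_t)$ such that $\mathcal F_t$ contains the input up to time $t$ and is independent of the input after $t$.

The cost rate and the cumulative cost are
\[
c(t)\triangleq\sum_{i\text{ present at }t}B_i,
\qquad
V(t)\triangleq\int_0^t c(u)\,du .
\]
Thus a job with sojourn time $T_i$ costs $B_iT_i$ in total. For $B=1/X$, this cost is the slowdown $\gamma=T/X$.

\begin{defn}[Index policy]
The \emph{index} of job $i$ is $B_i/\Delta_i$. The \emph{index policy} serves a job with the largest index at rate one. Ties are broken, say, in order of arrival.
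\end{defn}

An index grows during service and is constant during waiting. Hence the index policy changes jobs only at arrivals and departures. For $B=1/X$ the index is $1/(X_i\Delta_i)$, and the index policy is SPTP.

We use the standard compensation formula for Poisson arrivals \cite[Ch.~VIII]{bremaud}. If $f(u,x,b)\ge0$ is predictable, i.e., determined by the history before time $u$, and $F$ is the law of $(X,B)$, then
\begin{equation}\label{eq:poisson}
\E\sum_{A_j\le t} f(A_j,X_j,B_j)
=\lambda\,\E\int_0^t\!\!\int f(u,x,b)\,dF\,du .
\end{equation}

\section{Potential Function for M/G/1}
\label{sec:potential}

As motivation, suppose that no more jobs arrive. Serving the present jobs in index order then costs
\[
\sum_i B_i\Delta_i+\sum_{i<j}\Delta_i\Delta_j
\min\Bigl\{\frac{B_i}{\Delta_i},\frac{B_j}{\Delta_j}\Bigr\}.
\]
We keep this form and account for arrivals by inflating the indices.

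\subsection{Inflated Index}

Let $\sigma(q)\triangleq\lambda\,\E[X\,\ind{B/X>q}]$ be the load of the jobs that arrive with an index above $q$, and define
\[
g(p)\triangleq\int_0^p\frac{dq}{1-\sigma(q)} .
\]
Since $0\le\sigma\le\rho$, the function $g$ is increasing and Lipschitz, and
\begin{equation}\label{eq:gbound}
p\le g(p)\le p/(1-\rho).
\end{equation}

\begin{lemma}
For every $p\ge0$,
\begin{equation}\label{eq:key}
\lambda\,\E\bigl[X\min\{g(p),g(B/X)\}\bigr]=g(p)-p .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The left side equals
\[
\lambda\,\E\int_0^p\frac{X\,\ind{B/X>q}}{1-\sigma(q)}\,dq
=\int_0^p\frac{\sigma(q)\,dq}{1-\sigma(q)},
\]
which is $g(p)-p$.
\end{IEEEproof}

\subsection{Service and Arrivals}

Write $g_i\triangleq g(B_i/\Delta_i)$. With sums taken over the jobs present, the \emph{potential} is
\begin{equation}\label{eq:v}
v\triangleq\sum_i a(\Delta_i,B_i)+\sum_{i<j}\Delta_i\Delta_j\min\{g_i,g_j\},
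\end{equation}
where
\[
a(x,b)\triangleq\int_0^x y\,g(b/y)\,dy .
\]
Let $v(t)$ be its value at time $t$, and put
\[
r^*\triangleq\lambda\,\E[a(X,B)] .
\]
With $Y_i\triangleq\sqrt{X_iB_i}$, the bound \eqref{eq:gbound} and the inequality $\min\{\alpha,\beta\}\le\sqrt{\alpha\beta}$ give
\begin{equation}\label{eq:terms}
a(\Delta_i,B_i)\le\frac{Y_i^2}{1-\rho},
\quad
\Delta_i\Delta_j\min\{g_i,g_j\}\le\frac{Y_iY_j}{1-\rho}.
\end{equation}

\begin{prop}\label{prop:main}
Suppose that $\E[XB]<\infty$. For every policy and every $t\ge0$,
\begin{equation}\label{eq:main}
\E[V(t)]+\E[v(t)]\ge r^*t ,
\end{equation}
with equality for the index policy.
\end{prop}

\begin{IEEEproof}
Let $h\triangleq\sum_i\Delta_ig_i$. By \eqref{eq:gbound}, $c\le h\le c/(1-\rho)$.

\emph{Service.} Between arrivals and departures, the $\Delta_i$ and $g_i$ are locally Lipschitz in time. No index ever decreases, so neither does any minimum in \eqref{eq:v}. Hence, almost everywhere,
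\begin{equation}\label{eq:service}
-\frac{dv}{dt}\le\sum_k s_k\sum_i\Delta_i\min\{g_i,g_k\}\le h ,
\end{equation}
where the term $i=k$ comes from $a(\Delta_k,B_k)$. The index policy serves at rate one a job $k$ with $g_k\ge g_i$ for all $i$, and only $g_k$ changes. All the minima in \eqref{eq:v} then stay constant, and both inequalities in \eqref{eq:service} are equalities.

The potential does not jump when a job $k$ departs, because the terms involving $k$ add up to at most $\Delta_k\,c/(1-\rho)$, which tends to zero. Let $J(t)$ be the sum of the jumps of $v$ at the arrivals in $[0,t]$. Integrating \eqref{eq:service} from $v(0)=0$ gives
\begin{equation}\label{eq:path}
v(t)+V(t)+\int_0^t(h-c)\,du\ge J(t),
\end{equation}
with equality for the index policy.

\emph{Arrivals.} A new job $(x,b)$ raises $v$ by
\[
a(x,b)+\sum_i\Delta_i\,x\min\{g_i,g(b/x)\}.
\]
Average this over $(x,b)$ and multiply by $\lambda$. By \eqref{eq:key}, the result is
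\[
r^*+\sum_i\Delta_i\Bigl(g_i-\frac{B_i}{\Delta_i}\Bigr)=r^*+h-c .
\]
Therefore \eqref{eq:poisson} gives
\begin{equation}\label{eq:jumps}
\E[J(t)]=r^*t+\E\int_0^t(h-c)\,du .
\end{equation}
This quantity is finite. Indeed, \eqref{eq:terms} shows that $(1-\rho)J(t)\le(\sum_{A_i\le t}Y_i)^2$, and the compound Poisson sum has a finite second moment because $\E[Y_1^2]=\E[XB]<\infty$. Now take expectations in \eqref{eq:path}, substitute \eqref{eq:jumps}, and cancel the integral.
\end{IEEEproof}

\section{Optimality of SPTP}
\label{sec:optimality}

It remains to remove the term $\E[v(t)]$ from \eqref{eq:main}.

\begin{theorem}\label{thm:main}
In the queue of Section~\ref{sec:model}, let $(X,B)$ have any law on $(0,\infty)^2$ with $\rho<1$. The index policy satisfies $\E[V(t)]\le r^*t$ for all $t>0$, and every policy satisfies
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac{\E[V(t)]}{t}\ge r^* .
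\end{equation}
Thus the index policy minimizes the long-run mean cost rate. The minimum $r^*$ is finite if and only if $\E[XB]<\infty$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:gbound}, $xb\le a(x,b)\le xb/(1-\rho)$, which proves the last claim. The bound for the index policy is trivial if $r^*=\infty$. Otherwise it follows from Proposition~\ref{prop:main} and $v\ge0$. We prove \eqref{eq:lower} in two steps.

\emph{Bounded jobs.} Suppose that $X,B\le M$. We may assume that the policy is work conserving. If it is not, simulate it, give each unfinished job its simulated rate, and give all spare capacity to the oldest job present. No job departs later as a result.

Let $K$ be the number of arrivals so far in the busy period in progress at time $t$, with $K=0$ if the queue is empty. By \eqref{eq:terms}, $v(t)\le M^2K^2/(1-\rho)$. If $K=k\ge1$, then the total size of the last $k$ arrivals exceeds the time since the earliest of them. Read the Poisson process backwards from $t$, extending it to negative times for this purpose. It follows that $\PP\{K=k\}$ is at most the probability that a sum of $k$ independent copies of $X-I$ is positive, where $I$ is exponential with rate $\lambda$ and independent of $X$. As $X-I$ is bounded above and has a negative mean, $\eta\triangleq\E[e^{\varepsilon(X-I)}]<1$ for some $\varepsilon>0$. Markov's inequality gives $\PP\{K=k\}\le\eta^k$. So $\E[v(t)]$ is bounded in $t$, and \eqref{eq:main} yields \eqref{eq:lower}. This already covers finitely supported distributions.

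\emph{General jobs.} Count only the jobs with $X,B\le M$, and regard service given to the others as idling. The counted jobs form a queue of the kind just treated, run by a policy in the same filtration. Hence the left side of \eqref{eq:lower} is at least
\[
\lambda\,\E\bigl[a_M(X,B)\,\ind{X,B\le M}\bigr],
\]
where $a_M$ is defined like $a$, but from
\[
\sigma_M(q)\triangleq\lambda\,\E\bigl[X\,\ind{B/X>q}\,\ind{X,B\le M}\bigr].
\]
As $M\to\infty$, monotone convergence gives $\sigma_M\uparrow\sigma$ and $a_M\uparrow a$, and the lower bound increases to $r^*$.
\end{IEEEproof}

We finally state the result per job, which is the form used in \cite{hap}.

\begin{corollary}\label{cor:job}
Under the assumptions of Theorem~\ref{thm:main}, the steady-state mean cost per job satisfies $\E[BT]\ge\E[a(X,B)]$ for every policy that has a steady state. The index policy attains equality.
\end{corollary}

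\begin{IEEEproof}
In a stationary queue, count only the jobs that arrive after time $0$, and again regard all other service as idling. Then
\[
\lambda t\,\E[BT]=\E\sum_{0<A_i\le t}B_iT_i\ge\E[V(t)],
\]
and \eqref{eq:lower} gives the bound. Under the index policy, the queue regenerates whenever it empties, and at these times $V$ is the sum of $B_iT_i$ over all past jobs. The renewal-reward theorem thus gives $\lambda\,\E[BT]=\lim_t\E[V(t)]/t=r^*$.
\end{IEEEproof}

If $X$ takes finitely many values $x_k$, and $B=w_k$ when $X=x_k$, then
\[
\E[BT]=\sum_k\PP\{X=x_k\}\,w_k\,\E[T\mid X=x_k],
\]
and we recover \cite[Corollary 2]{hap}. The next statement contains \cite[Corollary 3]{hap}.

\begin{corollary}
For any distribution of positive job sizes with $\rho<1$, SPTP minimizes the mean slowdown among the policies of Section~\ref{sec:model}. With $\rho(x)\triangleq\lambda\,\E[X\,\ind{X<x}]$, the minimum is
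\begin{equation}\label{eq:slowdown}
\E[\gamma]=\int_0^\infty\frac{\E\bigl[\min\{X/x,\,x/X\}^2\bigr]}{x\,(1-\rho(x))}\,dx .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Take $B=1/X$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:job}. Changing the order of integration in the definition of $a$ gives
\[
a(X,B)=\frac12\int_0^\infty\frac{\min\{X,B/q\}^2}{1-\sigma(q)}\,dq .
\]
Substitute $q=x^{-2}$, note that $\sigma(x^{-2})=\rho(x)$, and take expectations.
\end{IEEEproof}

For example, if $X$ is constant, then \eqref{eq:slowdown} equals $\frac12+\frac1{2(1-\rho)}$, in agreement with the Pollaczek--Khinchin formula for the M/D/1 queue.

\section{Conclusions}
\label{sec:conclusions}

In a stable preemptive M/G/1 queue with known sizes, the optimality of SPTP rests on two facts. The mean effect of Poisson arrivals is absorbed by an increasing change of scale of the index, identity \eqref{eq:key}. A minimum of two indices never decreases, and it stays constant when the larger one is served, which gives \eqref{eq:service}. The change of scale depends on the arrival rate and the job distribution, but it preserves the order of the jobs. This explains why the optimal policy depends on neither.

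\end{document}
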